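\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\coded}[1]{\widetilde{#1}}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\begin{document}
\title{Universal All-to-All Encode in a Single Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In all-to-all encode, each of~$K$ processors holds one field element and must learn a prescribed linear combination of all~$K$ elements. Wang and Raviv showed that in a fully connected synchronous network with~$p$ ports per processor, one scheduling serves all coefficient matrices in~$\ceil{\log_{p+1}K}$ rounds, with~$O(\sqrt K)$ elements sent in sequence. We give a shorter proof of their theorem, including its explicit cost (after correcting a misprint). It consists of one recurrence and one dimension count: run a reduce-scatter, and delete the linearly dependent entries of every message. We also shorten the proof of their lower bound. When~$K$ is a power of~$p+1$, we show that the cost is exactly optimal among linear universal algorithms with the minimum number of rounds.
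\end{abstract}

\section{Introduction}
When a storage or computation system has no central encoder, the nodes that hold the data must produce the coded symbols among themselves. Wang and Raviv~\cite{WR22} formalized the core of this task as a collective operation.

\begin{definition}
\textbf{(All-to-all encode~\cite{WR22})}
Each processor~$k\in[0,K-1]$ holds a packet~$x_k$ from a finite field~$\bbF_q$, and all processors know a matrix~$A\in\bbF_q^{K\times K}$. An algorithm \emph{computes}~$A$ if, for all values of the packets, each processor~$k$ outputs
$$
\coded{x}_k=\sum_{i=0}^{K-1}A_{i,k}\,x_i .
$$
\end{definition}

We work in the model of~\cite{WR22}, which builds on~\cite{Bruck}. The network is fully connected and runs in synchronous rounds. A processor has~$p$ ports, where~$1\le p<K$, and in a round each port carries at most one outgoing and one incoming message. Algorithms are \emph{linear}: every element that a processor sends or outputs is a linear combination of its own packet and the elements that reached it in completed rounds. Local computation is free, and there are two costs:
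\begin{itemize}
    \item $C_1$, the number of rounds;
    \item $C_2=\sum_t d_t$, where~$d_t$ is the length, in field elements, of the longest message of round~$t$.
\end{itemize}

The \emph{scheduling} of an algorithm lists the round, sender, receiver and length of each message. The \emph{coding scheme} lists the coefficients of the linear combinations. Neither depends on the packets. A \emph{universal} algorithm is a single scheduling together with, for each~$A$, a coding scheme that computes~$A$. Throughout, we write
$$
b=p+1\qquad\text{and}\qquad T=\ceil{\log_b K}.
$$

The main theorem of~\cite{WR22} (Theorem~1 there, see Remark~\ref{remark:statement}) provides, for all~$K$, $p$ and~$q$, a universal algorithm with
\begin{equation}\label{eq:target}
C_1=T\qquad\text{and}\qquad C_2\le\frac{b^{\ceil{T/2}}+b^{\floor{T/2}}-2}{p}.
\end{equation}
It is accompanied by the bounds~$C_1\ge T$ and~$C_2\ge\sqrt{2K}/p-O(1)$ for all universal algorithms. Thus~$C_1$ is optimal, and for fixed~$p$ so is the order of~$C_2$.

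\subsection*{Our Contributions}
\begin{itemize}
    \item We prove~\eqref{eq:target} for all~$K$, $p$ and~$q$ by a different algorithm, \textbf{sum-and-prune}, which follows the same rule in every round (Section~\ref{section:algorithm}). A message of round~$t$ has to convey at most~$b^{T-t}$ linear forms in~$b^{t-1}$ variables, so~$\min\{b^{t-1},b^{T-t}\}$ elements suffice. Summing over~$t$ gives~\eqref{eq:target}.
    \item We reprove both lower bounds, the second by a direct count and with an explicit constant (Section~\ref{section:lower}).
    \item As a supplement, we show that for~$K=b^T$ no universal algorithm with~$T$ rounds improves on~\eqref{eq:target} (Section~\ref{section:exact}).
\end{itemize}
The algorithms of~\cite{WR22} for Vandermonde and Lagrange matrices are not treated here.

\begin{remark}[The statement in~\cite{WR22}]\label{remark:statement}
Theorem~1 of~\cite{WR22} is written in terms of~$L=T-1$. For odd~$L$, its value of~$C_2$ is the bound in~\eqref{eq:target}. For even~$L$ it reads~$(b^{L/2+1}-2)/p$, which lacks a term~$b^{L/2}$ in the numerator. This is a misprint: the theorem is obtained there by adding the costs in Lemmas~3 and~4, and their sum is the bound in~\eqref{eq:target}. The printed value is~$0$ for~$K=2$ and~$p=1$. By Theorem~\ref{theorem:exact} below, it is unattainable in~$T$ rounds at~$K=b^{L+1}$ for every~$p$ and every even~$L$.
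\end{remark}

\section{Related Works}

The earlier proofs of~\eqref{eq:target} that we know of are in~\cite{WR22} and in its extended version~\cite{WR24}. Both use the prepare-and-shoot algorithm, in which a phase of parallel broadcasts is followed by a phase of parallel reductions. The analysis in~\cite{WR22} has a separate lemma for each phase, uses three recursively defined families of trees, and ends by subtracting terms that were counted twice. The proof below needs no phases, trees or correction step. Similar two-stage schemes are known in parallel matrix-vector multiplication~\cite{HLP} and, under the name baby-step/giant-step, in homomorphic encryption~\cite{HS}.

Both of our ingredients have precedents. The cyclic communication pattern is that of Bruck \textit{et al.}~\cite{Bruck}, and reduce-scatter on such patterns is well known; see Tr\"aff~\cite{Traff}. Merging sets of sources while splitting sets of destinations, and representing each interaction through its rank, is the principle of butterfly algorithms~\cite{MB}. The closest of these to our algorithm is the parallel version of Poulson \textit{et al.}~\cite{PDMY}, which treats numerically low-rank kernels on a power-of-two number of processes. Discarding linearly dependent packets is also standard in network coding~\cite{CWJ}. Our observation is that on the cyclic pattern, the trivial bound on the rank already gives~\eqref{eq:target}, for every matrix and every~$K$. No result from these works is assumed in our proofs.

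\section{Lower Bounds}\label{section:lower}

The first bound is the usual dissemination argument~\cite{Bruck,WR22}.

\begin{lemma}\label{lemma:C1}
Every universal algorithm satisfies~$C_1\ge T$.
\end{lemma}
\begin{proof}
In one round a processor hears from at most~$p$ others. By induction, its data after~$t$ rounds depends on at most~$b^t$ packets. For the all-ones matrix an output depends on all~$K$ packets, so~$b^{C_1}\ge K$.
\end{proof}

The idea of the second bound, comparing the number of coding schemes with the number of matrices, is from~\cite{WR22}. We count directly, without reducing to one-element messages or normalizing the coefficients.

\begin{lemma}\label{lemma:C2}
Every universal algorithm satisfies~$C_2>(\sqrt{2K}-3/2)/p$.
\end{lemma}
\begin{proof}
Let~$N=pC_2$. In round~$t$ a processor sends at most~$pd_t$ elements and receives at most~$pd_t$. Give it~$pd_t$ sending slots in that round, number its slots~$1,\ldots,N$ chronologically, and let slot~$N+1$ hold its output. At most~$r-1$ received elements are available for slot~$r$, so this slot is described by at most~$r$ coefficients. Hence the scheduling admits at most~$q^{K(N+1)(N+2)/2}$ coding schemes. Each computes only one of the~$q^{K^2}$ matrices, and therefore
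\[
2K\le(N+1)(N+2)<(N+3/2)^2.\qedhere
\]
\end{proof}

\section{Sum and Prune:\\A Single-Phase Universal Algorithm}\label{section:algorithm}

Indices of processors, of packets, and of rows and columns of~$A$ are taken modulo~$K$. The offsets~$a$ and~$\ell$ are ordinary nonnegative integers. For~$t\in[0,T]$, define the linear form
$$
w_t(k,\ell)=\sum_{\substack{0\le a<b^t\\ a+\ell<K}}A_{k-a,\,k+\ell}\;x_{k-a},
$$
which is a partial sum of~$\coded{x}_{k+\ell}$. It vanishes for~$\ell\ge K$, and~$w_T(k,0)=\coded{x}_k$ because~$b^T\ge K$. Cutting the range~$0\le a<b^t$ into~$b$ intervals of length~$b^{t-1}$ gives
\begin{equation}\label{eq:recurrence}
w_t(k,\ell)=\sum_{\rho=0}^{p}w_{t-1}\bigl(k-\rho b^{t-1},\,\ell+\rho b^{t-1}\bigr).
\end{equation}
Let~$D_t$ be the set of multiples of~$b^t$ in~$[0,K-1]$. For~$t\ge1$ and~$\rho\in[0,p]$, the summands that processor~$k$ supplies to processor~$k+\rho b^{t-1}$ form the list
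$$
\cL_t(k,\rho)=\bigl(w_{t-1}(k,\,\ell+\rho b^{t-1})\bigr)_{\ell\in D_t}.
$$

To \emph{prune} a list of linear forms is to delete each form that lies in the span of the preceding ones. The remaining forms are a basis of the span of the list. The choice of this basis, and the expressions of the deleted forms in it, depend on~$A$ but not on the values of the packets. Hence any processor can linearly recover the values of the whole list from those of the pruned list.

\begin{algorithm}
\caption{Sum-and-prune (at processor~$k$)}\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\ldots,T$}
    \For{$\rho=1,\ldots,p$ in parallel}
        \State prune~$\cL_t(k,\rho)$ and send its values to~$k+\rho b^{t-1}$
        \State receive and recover~$\cL_t(k-\rho b^{t-1},\rho)$
    \EndFor
    \State $(w_t(k,\ell))_{\ell\in D_t}\gets\sum_{\rho=0}^p\cL_t(k-\rho b^{t-1},\rho)$\label{line:sum}
\EndFor
\State \textbf{Output}~$w_T(k,0)$
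\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the two messages with index~$\rho$ use port~$\rho$. If~$\rho b^{t-1}\ge K$, their lists are zero and the port stays idle.

\begin{lemma}\label{lemma:round}
After~$t$ rounds, every processor~$k$ knows~$w_t(k,\ell)$ for all~$\ell\in D_t$. For~$t\ge1$, each message of round~$t$ has at most
$$
m_t=\min\{b^{t-1},\ceil{K/b^t}\}
$$
elements.
\end{lemma}
\begin{proof}
The first claim holds for~$t=0$, since~$w_0(k,\ell)$ is a multiple of~$x_k$. Suppose it holds for~$t-1$. If~$\ell\in D_t$, then~$\ell+\rho b^{t-1}$ either lies in~$D_{t-1}$ or is at least~$K$. So every processor~$k$ knows all its lists~$\cL_t(k,\rho)$, and round~$t$ can be carried out. Line~\ref{line:sum} is correct by~\eqref{eq:recurrence}, which proves the claim for~$t$.

The list~$\cL_t(k,\rho)$ consists of~$|D_t|=\ceil{K/b^t}$ forms in the~$b^{t-1}$ variables~$x_{k-a}$, $0\le a<b^{t-1}$. A basis of its span therefore has at most~$m_t$ elements.
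\end{proof}

Pad the messages of round~$t$ with zeros to length~$m_t$. The scheduling is then independent of~$A$, and we obtain the main theorem.

\begin{theorem}\label{theorem:main}
For all~$1\le p<K$ and every finite field, sum-and-prune is a universal algorithm with~$C_1=T$ and
$$
C_2=\sum_{t=1}^{T}\min\{b^{t-1},\ceil{K/b^t}\}\le\frac{b^{\ceil{T/2}}+b^{\floor{T/2}}-2}{p}.
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lemma:round}, processor~$k$ outputs~$w_T(k,0)=\coded{x}_k$, and~$C_2=\sum_t m_t$. Use~$m_t\le b^{t-1}$ in the first~$\ceil{T/2}$ rounds, and~$m_t\le\ceil{K/b^t}\le b^{T-t}$ in the others. The two geometric sums equal~$(b^{\ceil{T/2}}-1)/p$ and~$(b^{\floor{T/2}}-1)/p$.
\end{proof}

For example, if~$K=65$ and~$p=2$, the lists in the four rounds have~$22,8,3,1$ entries, in~$1,3,9,27$ variables respectively. The messages have lengths~$1,3,3,1$, so~$C_2=8$.

\begin{remark}[Optimality]\label{remark:optimal}
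The number of rounds is the minimum allowed by Lemma~\ref{lemma:C1}. To compare~$C_2$ with Lemma~\ref{lemma:C2}, split the sum after round~$h$, where~$h$ is an integer nearest to~$\frac12\log_bK$. Since~$\sqrt{K/b}\le b^h\le\sqrt{Kb}$,
$$
C_2\le\frac{b^h+K/b^h}{p}+T\le\frac{b+1}{\sqrt b}\cdot\frac{\sqrt K}{p}+T.
$$
For fixed~$p$ and~$K\to\infty$, this is within a factor~$(b+1)/\sqrt{2b}+o(1)$ of the lower bound. If~$K=b^T$ with~$T$ even, Theorem~\ref{theorem:main} gives~$C_2\le2(\sqrt K-1)/p$, and the factor improves to~$\sqrt2+o(1)$.
\end{remark}

\section{Exact Optimality for Powers of~$p+1$}\label{section:exact}

This section is not needed for Theorem~\ref{theorem:main}. It shows that the bound in~\eqref{eq:target} is the best possible in terms of~$p$ and~$T$. The proof uses the rigidity of round-optimal schedulings on~$b^T$ processors, which was exploited in~\cite{Bruck} for personalized all-to-all communication.

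\begin{theorem}\label{theorem:exact}
If~$K=b^T$, then every universal algorithm with~$C_1=T$ has~$d_t\ge\min\{b^{t-1},b^{T-t}\}$ for all~$t$. Consequently, its~$C_2$ is at least~$(b^{\ceil{T/2}}+b^{\floor{T/2}}-2)/p$.
\end{theorem}
\begin{proof}
Form a directed multigraph on the pairs~$(k,t)$, $t\in[0,T]$. It has a memory edge~$(k,t-1)\to(k,t)$ for all~$k$ and~$t\ge1$, and an edge~$(u,t-1)\to(v,t)$ for each message from~$u$ to~$v$ in round~$t$. All in-degrees and out-degrees are at most~$b$. So at most~$b^T=K$ paths of length~$T$ start at a given~$(i,0)$, and at most~$K$ end at a given~$(j,T)$. Computing the all-ones matrix requires a path from every~$(i,0)$ to every~$(j,T)$, and so this path is unique. Every vertex lies on a path of length~$T$ made of memory edges. Hence all in-degrees outside layer~$0$, and all out-degrees outside layer~$T$, equal~$b$.

In particular, round~$t$ contains a message~$e$. Exactly~$b^{t-1}$ paths lead from layer~$0$ to its tail, and exactly~$b^{T-t}$ lead from its head to layer~$T$. Let~$I$ be the set of processors at which the former start, and~$J$ the set at which the latter end. By uniqueness of paths, $|I|=b^{t-1}$, $|J|=b^{T-t}$, and every path from~$I\times\{0\}$ to~$J\times\{T\}$ uses~$e$.

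Set the packets outside~$I$ to zero. The outputs in~$J$ are then linear functions of the at most~$d_t$ elements of~$e$, so the~$I\times J$ submatrix of~$A$ has rank at most~$d_t$. Since~$I$ and~$J$ depend only on the scheduling, we may choose~$A$ so that this rank is~$\min\{|I|,|J|\}$. Summing over~$t$ gives the bound on~$C_2$.
\end{proof}

\begin{remark}
The introduction of~\cite{WR22} mentions a factor of~$\sqrt2$ between the upper and lower bounds on~$C_2$. By Remark~\ref{remark:optimal}, this holds asymptotically along even powers of~$b$. Along odd powers, Theorem~\ref{theorem:exact} shows that the best~$C_2$ of a universal algorithm with~$T$ rounds, divided by~$\sqrt{2K}/p$, tends to~$(b+1)/\sqrt{2b}>\sqrt2$. So the general factor in Remark~\ref{remark:optimal} cannot be lowered with~$T$ rounds.
\end{remark}

\section{Discussion and future work}

Pruning requires Gaussian elimination on submatrices of~$A$ (with some entries set to zero), which prepare-and-shoot does not. This work is done once per matrix, needs no communication, and is not charged in the model. We have not determined the least~$C_2$ of a universal algorithm for general~$K$, or when more than~$T$ rounds are allowed. In particular, we do not know whether extra rounds can bring~$C_2$ down to~$(1+o(1))\sqrt{2K}/p$.

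\end{document}
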